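# On the Noise Needed to Reach Second-Order Conditions in Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the limit of a noisy gradient method satisfies the second order necessary conditions of nonsmooth analysis. For any locally weakly convex function on $\mathbb R^n$, we prove that the stochastic subgradient method almost surely converges only to second order stationary points, in a limiting sense, if isotropic Gaussian noise of infinite total variance is added. The noise must dominate the step sizes and obey monotone cooling conditions. No active manifold or definability is assumed. Conversely, we construct a $C^{1,1}$ function on $\mathbb R^7$ with a saddle that attracts gradient descent, and its versions with smaller noise, although all generalized Hessians there share a negative direction. For $C^{1,1}$ functions in dimension $n\ge7$, steps $k^{-\alpha}$ and Gaussian noise of size $k^{-\beta}$, where $0<\alpha\le1$ and $\beta>\alpha/2$, the generalized Hessian condition is guaranteed exactly when $\beta\le1/2$.

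2020 Mathematics Subject Classification. 49J52, 62L20, 90C26, 90C46.

Key words. Second order optimality conditions, generalized Hessian, weakly convex function, saddle avoidance, minimax problem.

## 1. Introduction

Second order necessary conditions are used to discard stationary points that are not minimizers. For a function of class $C^{1,1}$, that is, with locally Lipschitz gradient, Hiriart-Urruty, Strodiot and Nguyen [15] obtained the condition

$$\nabla f(\bar x)=0,\qquad \max_{M\in\partial^2_Cf(\bar x)}\langle Mu,u\rangle\ge0\quad\forall\,u\in\mathbb R^n. \tag{1}$$

Here $\partial_C^2f(\bar x)$ is the convex hull of the limits of Hessians at points tending to $\bar x$. Allali and Amahroq [1] replaced this set by second order approximations. Dhara, Luc and Tinh [10] introduced directional approximations and derived such conditions for constrained and minimax problems.

For $C^2$ functions, gradient methods enforce the second order condition by themselves. Gradient descent from a random point avoids strict saddles [17, 19], and so do stochastic gradient methods with sufficiently rich noise [5, 20, 21]. Our question is whether the nonsmooth conditions of [10, 15] are enforced in the same way.

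The known nonsmooth results rely on additional structure. Davis and Drusvyatskiy [8], Davis, Drusvyatskiy and Jiang [9], and Bianchi, Hachem and Schechtman [4] prove avoidance of saddles that lie on a smooth active manifold. Such manifolds exist for generic linear perturbations of definable weakly convex functions, but there is none even for $\max\{x_1,0\}-x_2^2$ at the origin. Li and Hu [18] treat sharply repulsive points, which lie outside the weakly convex setting. Guan and So [14] study the hardness of finding second order points of $C^{1,1}$ functions deterministically.

We consider the iteration

$$x_{k+1}=x_k-\gamma_kG_k+\sigma_k\xi_k, \tag{2}$$

where $G_k$ is a stochastic subgradient and $\xi_k$ is a standard Gaussian vector. Suppose that $\sigma_k$ and $\sigma_k^2/\gamma_k$ decrease to zero, that $\gamma_k=o(\sigma_k)$, and that

$$\sum_k\sigma_k^2=\infty .$$

We prove that for every locally weakly convex function, almost surely, a limit of (2) is second order stationary in the sense of Definition 2.1. For $C^{1,1}$ functions this gives (1), with one matrix serving all directions. If their gradients are exact, $\gamma_k=o(\sigma_k)$ can be weakened to $\gamma_k\to0$.

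Classical stochastic approximation works with finite total variance, and we show that the conclusion can fail there. A single $C^{1,1}$ function on $\mathbb R^7$ has a critical point that violates (1) and yet attracts gradient descent with small steps from an open set. The same point attracts (2), with exact gradients, with positive probability whenever $\gamma_k=k^{-\alpha}$, $0<\alpha\le1$, and $\sigma_k=k^{-\beta}$, $\beta>1/2$. Among power schedules the threshold $\beta=1/2$ is therefore exact.

The positive proof carries the Moreau envelope argument of [7] to the space of probability measures, using tools from [11, 16]. Related uses of isoperimetry and Fisher information for Langevin algorithms appear in [3, 24]. In contrast to global annealing [13], the temperature $\sigma_k^2/(2\gamma_k)$ may decay polynomially. The counterexample combines the idea of Whitney's function that is nonconstant on a critical arc [23] with periodic stabilization of a linear system.

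Section 2 defines second order stationary points and proves a weighted inequality away from them. Sections 3 and 4 contain the positive and the negative result. Section 5 gives applications to constrained and minimax problems.

## 2. Second order stationary points

A function $f:\mathbb R^n\to\mathbb R$ is *$L$-weakly convex*, where $L>0$, if $f+\frac L2|\cdot|^2$ is convex. Its subgradients $g\in\partial f(x)$ then satisfy

$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac L2|y-x|^2\quad\forall\,y. \tag{3}$$

It is *locally weakly convex* if it is weakly convex on every ball. Finite maxima of $C^{1,1}$ functions have this property. We write $B(x,r)$ for open balls and $K_r$ for the closed $r$-neighborhood of a set $K$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** For $\varepsilon>0$, let $\Sigma_\varepsilon(f)$ be the set of points $x$ such that, for some $a$ with $|a|\le\varepsilon$, the function

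$$y\mapsto f(y)-\langle a,y\rangle+\tfrac\varepsilon2|y-x|^2$$

has a local minimum at $x$. The points of $\Sigma(f):=\bigcap_{\varepsilon>0}\operatorname{cl}\Sigma_\varepsilon(f)$ are called *second order stationary*.

In the language of [6], this says that $(0,0)$ belongs to the closed second order subjet. The set $\Sigma(f)$ is closed and contains all local minimizers. For $f\in C^2$ it consists of the critical points with positive semidefinite Hessian.

**Proposition 2.2.** *Let $f=\max_{l\in I}f_l$ near $\bar x$, where $I$ is finite, the $f_l$ are $C^{1,1}$, and $f_l(\bar x)=f(\bar x)$ for all $l$. Assume that*

$$N(y):=\{u:\ \langle\nabla f_l(y),u\rangle\text{ does not depend on }l\}$$

*has constant dimension near $\bar x$. If $\bar x\in\Sigma(f)$, then there is a convex combination $\mathcal L=\sum\eta_lf_l$ such that $\nabla\mathcal L(\bar x)=0$ and some $M\in\partial_C^2\mathcal L(\bar x)$ is positive semidefinite on $N(\bar x)$.*

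*In particular, if $f$ is $C^{1,1}$ and $\bar x\in\Sigma(f)$, then $\partial_C^2f(\bar x)$ contains a positive semidefinite matrix and (1) holds.*

*Proof.* The functions $f^\delta=\delta\log\sum_le^{f_l/\delta}$ are $C^{1,1}$ and converge to $f$ uniformly near $\bar x$ as $\delta\downarrow0$. For small $\varepsilon$, take $x\in\Sigma_\varepsilon(f)$ within $\varepsilon$ of $\bar x$, with its vector $a$. Then $x$ is a strict local minimizer of $f-\langle a,\cdot\rangle+\varepsilon|\cdot-x|^2$. For small $\delta$, the same expression with $f^\delta$ in place of $f$ has a local minimizer $x'$ within $\varepsilon$ of $x$. Adding $\frac\varepsilon2|\cdot-x'|^2$ makes this minimizer strict.

By Jensen's lemma [6, Lemma A.3], the local minimizers of arbitrarily small linear perturbations of the resulting function fill a set of positive measure in every neighborhood of $x'$. Choose such a point $y$ at which all $\nabla f_l$ are differentiable. We obtain

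$$|y-\bar x|+|\nabla f^\delta(y)|\le C\varepsilon,\qquad D^2f^\delta(y)\succeq-3\varepsilon I .$$

Let $\eta_l^\varepsilon$ be the probability weights proportional to $e^{f_l(y)/\delta}$. Differentiation gives $\nabla f^\delta(y)=\sum\eta_l^\varepsilon\nabla f_l(y)$ and

$$\langle D^2f^\delta(y)u,u\rangle=\sum\eta_l^\varepsilon\langle D^2f_l(y)u,u\rangle\quad\forall\,u\in N(y).$$

Let $\varepsilon\downarrow0$ along a sequence for which the weights and the matrices $D^2f_l(y)$ converge. Put $\eta_l=\lim\eta_l^\varepsilon$ and $M=\lim D^2\mathcal L(y)$. By constancy of the dimension, $N(y)\to N(\bar x)$, and the assertion follows. ■

**Remark 2.3.** (a) Suppose that $f$ is $C^1$ and has second order approximations $(\nabla f(x),B_f(x))$ in the sense of [10, Definition 3.3] for $x$ near $\bar x\in\Sigma(f)$. Expansion along a ray gives $\sup B_f(x)(u,u)\ge-\varepsilon|u|^2$ for $x\in\Sigma_\varepsilon(f)$. If $B_f(\bar x)$ is compact and $B_f$ is upper semicontinuous at $\bar x$, then $\max B_f(\bar x)(u,u)\ge0$. This is the condition of [10, Theorem 4.3(iii)]. We do not claim it without semicontinuity.

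(b) An active strict saddle in the sense of [8] is not in $\Sigma(f)$. Indeed, nearby points of $\Sigma_\varepsilon(f)$ have a small subgradient and hence lie on the active manifold. At these points the Hessian of $f$ along the manifold is at least $-C\varepsilon I$.

The next inequality converts the absence of second order stationary points into an estimate for measures.

**Proposition 2.4.** *Let $f$ be $L$-weakly convex and let $K$ be a compact set disjoint from $\Sigma(f)$. There are $\eta,\tau_0,c_0,C>0$ with the following property. If $0<\tau\le\tau_0$, $\mathfrak m=e^{-f/\tau}dx$, and $\varphi\in W^{1,2}_{\rm loc}(\mathbb R^n)$ satisfies $\int\varphi^2d\mathfrak m=1$, then*

$$\int_{K_\eta}\varphi^2\,d\mathfrak m\le C\tau\int|\nabla\varphi|^2\,d\mathfrak m+e^{-c_0/\sqrt\tau}. \tag{4}$$

*Proof.* The closed sets $\operatorname{cl}\Sigma_\varepsilon(f)$ decrease as $\varepsilon\downarrow0$. By compactness there are $\varepsilon>0$ and $\eta\in(0,1]$ with $K_{4\eta}\cap\Sigma_\varepsilon(f)=\emptyset$. Put $s=\min\{1/2,\varepsilon/(8L)\}$. Choose $R\ge2$, and then $\tau_0$, so that

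$$2(R+1)^ns^{-n}e^{-\varepsilon R^2/8}\le\tfrac12,\qquad (R+2)\sqrt{\tau_0}\le\eta. \tag{5}$$

For $x\in K_{3\eta}$, write $B=B(x,\sqrt\tau)$ and $B^*=B(x,(R+1)\sqrt\tau)$.

Let $p$ minimize $f$ on $\operatorname{cl}B$, and let $y$ minimize $f+\frac\varepsilon2|\cdot-p|^2$ on $\operatorname{cl}B(p,R\sqrt\tau)\subset K_{4\eta}$. If $y$ were an interior point, it would belong to $\Sigma_\varepsilon(f)$, with $a=\varepsilon(p-y)$. Hence $|y-p|=R\sqrt\tau$, and

$$f(y)\le f(z)-\tfrac\varepsilon2R^2\tau\quad\forall\,z\in B.$$

Since $|z-y|\le2R\sqrt\tau$, weak convexity yields

$$f((1-s)y+sz)\le f(z)-(1-s)\big(\tfrac\varepsilon2-2Ls\big)R^2\tau\le f(z)-\tfrac\varepsilon8R^2\tau .$$

The map $z\mapsto(1-s)y+sz$ sends $B$ into $B^*$ and has Jacobian $s^n$. Therefore

$$\mathfrak m(B)\le s^{-n}e^{-\varepsilon R^2/8}\,\mathfrak m(B^*). \tag{6}$$

For a positive log-concave weight $\omega$ on a bounded convex domain $D$, the weighted Payne–Weinberger inequality [12] gives

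$$\inf_{b\in\mathbb R}\int_D|\varphi-b|^2\omega\,dx\le(\operatorname{diam}D)^2\int_D|\nabla\varphi|^2\omega\,dx .$$

On $B^*$, the weight $e^{-f/\tau}$ differs from a log-concave weight by a factor between $1$ and $e^{L(R+1)^2/2}$. Thus, if $\bar\varphi$ is the $\mathfrak m$-mean of $\varphi$ over $B^*$,

$$\int_{B^*}|\varphi-\bar\varphi|^2d\mathfrak m\le C\tau\int_{B^*}|\nabla\varphi|^2d\mathfrak m .$$

Put $\nu=\varphi^2\mathfrak m$. Using $\varphi^2\le2|\varphi-\bar\varphi|^2+2\bar\varphi^2$ and $\bar\varphi^2\le\nu(B^*)/\mathfrak m(B^*)$, we get

$$\nu(B)\le C\tau\int_{B^*}|\nabla\varphi|^2d\mathfrak m+2\,\frac{\mathfrak m(B)}{\mathfrak m(B^*)}\,\nu(B^*).$$

For $\eta\le r\le2\eta$, integrate this inequality over $x\in K_{r+\sqrt\tau}$ and divide by the volume of $B$. Fubini's theorem, (5) and (6) give

$$\nu(K_r)\le C\tau\int|\nabla\varphi|^2d\mathfrak m+\tfrac12\,\nu\big(K_{r+(R+2)\sqrt\tau}\big).$$

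Starting from $r=\eta$, this can be iterated at least $\eta/((R+2)\sqrt\tau)$ times. As $\nu$ is a probability measure, (4) follows. ■

## 3. Noise of infinite total variance

Let $(\mathcal F_k)_{k\ge1}$ be a filtration. In (2), $x_1$ is $\mathcal F_1$-measurable and $G_k,\xi_k$ are $\mathcal F_{k+1}$-measurable. The vector $\xi_k$ has law $N(0,I)$ and is independent of the $\sigma$-field generated by $\mathcal F_k$ and $G_k$. We always assume that

$$E[G_k\mid\mathcal F_k]\in\partial f(x_k),\qquad E[|G_k|^2\mid\mathcal F_k]\le Q(x_k) \tag{7}$$

for a locally bounded function $Q$. The numbers $\gamma_k,\sigma_k>0$ are deterministic. Put

$$\tau_k=\frac{\sigma_k^2}{2\gamma_k},\qquad t_k=1+\sum_{i<k}\gamma_i .$$

In this section the schedule satisfies

$$\gamma_k\to0,\qquad(\sigma_k)\text{ and }(\tau_k)\text{ are nonincreasing},\qquad\tau_k\to0,\qquad\sum_k\sigma_k^2=\infty. \tag{S}$$

In particular $t_k\to\infty$, because $\sigma_k^2\le2\tau_1\gamma_k$.

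Let $\mathcal P_2$ be the set of probability measures $\nu$ on $\mathbb R^n$ with $m_2(\nu):=\int|x|^2d\nu<\infty$, and let $W$ be the quadratic Wasserstein distance. Put $H(\nu)=\int p\log p\,dx$ if $\nu=p\,dx$, and $H(\nu)=+\infty$ if $\nu$ has no density. We use three known facts.

- **(F1)** $H(\nu)\ge-\frac n2\log\big(2\pi e\,m_2(\nu)/n\big)$, since Gaussian laws minimize $H$ for a given second moment.
- **(F2)** If $f\ge0$ is Lipschitz, $\tau,L>0$ and $\mu\in\mathcal P_2$, then $\int f\,d\nu+\tau H(\nu)+LW^2(\nu,\mu)$ attains its minimum over $\nu\in\mathcal P_2$. This follows by the direct method, as in [16, Proposition 4.1].
- **(F3)** If $\mu,\nu\in\mathcal P_2$, $H(\nu)<\infty$ and $\mu^+=\mu*N(0,\sigma^2I)$, then [11, Lemma 5]
$$W^2(\mu^+,\nu)\le W^2(\mu,\nu)-\sigma^2\big(H(\mu^+)-H(\nu)\big).$$

**Theorem 3.1** (Time spent away from second order stationary points). *Let $f$ be Lipschitz, $L$-weakly convex and bounded below. Assume (S), $E|x_1|^2<\infty$ and $\sup_kE|G_k|^2<\infty$. For every compact set $K$ disjoint from $\Sigma(f)$ there are $c_0,C>0$ such that, for all $N$,*

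$$\sum_{k\le N}\sigma_k^2\,P(x_k\in K)\le C+C\sum_{k\le N}\Big[\gamma_k^2E|G_k|^2+\sigma_k^2\Big(\frac1{t_k}+e^{-c_0/\sqrt{\tau_k}}\Big)\Big]. \tag{8}$$

*Proof.* We may assume $f\ge0$. Let $\mu_k$ be the law of $x_k$. From (2) we have $m_2(\mu_k)\le Ct_k^2$. For $k\ge2$ the measure $\mu_k$ has a bounded density, so $H(\mu_k)$ is finite. Define

$$F_k(\nu)=\int f\,d\nu+\tau_kH(\nu),\qquad\mathcal E_k=\min_{\nu\in\mathcal P_2}\{F_k(\nu)+LW^2(\nu,\mu_k)\}.$$

Let $\nu_k$ be a minimizer and put $W_k=W(\nu_k,\mu_k)$.

Comparison with $\nu=N(0,I)$ gives $\mathcal E_k\le Ct_k^2$. Together with (F1) and $W_k^2\ge\frac12m_2(\nu_k)-m_2(\mu_k)$, this implies $m_2(\nu_k)\le Ct_k^2$. By (F1) again, there is a constant $C_1>0$ such that

$$H(\mu_k)\ge-r_k,\qquad H(\nu_k)\ge-r_k,\qquad\text{where }r_k=C_1(1+\log t_k). \tag{9}$$

*Step 1: an upper bound for $\sum\gamma_kW_k^2$.* Fix $k\ge2$. On an enlarged probability space take $Z$ of law $\nu_k$, optimally coupled with $x_k$ and conditionally independent of $\mathcal F_{k+1}$ given $x_k$. By (7) and (3),

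$$E|x_k-\gamma_kG_k-Z|^2\le(1+L\gamma_k)W_k^2-2\gamma_k\int f\,d(\mu_k-\nu_k)+\gamma_k^2E|G_k|^2 .$$

Apply (F3) to the law of $x_k-\gamma_kG_k$. Since $\sigma_k^2=2\gamma_k\tau_k$, we obtain

$$\begin{aligned}W^2(\mu_{k+1},\nu_k)\le{}&(1+L\gamma_k)W_k^2-2\gamma_k\big(F_k(\mu_k)-F_k(\nu_k)\big)\\&+\sigma_k^2\big(H(\mu_k)-H(\mu_{k+1})\big)+\gamma_k^2E|G_k|^2 .\end{aligned}$$

Minimality of $\nu_k$ gives $F_k(\mu_k)-F_k(\nu_k)\ge LW_k^2$. Now use $\nu_k$ as a competitor in the definition of $\mathcal E_{k+1}$. In view of (9),

$$\begin{aligned}\mathcal E_{k+1}\le{}&\mathcal E_k-L^2\gamma_kW_k^2+(\tau_k-\tau_{k+1})r_k\\&+L\sigma_k^2\big(H(\mu_k)-H(\mu_{k+1})\big)+L\gamma_k^2E|G_k|^2 .\end{aligned}$$

Set $V_k=\mathcal E_k+\tau_kr_k+L\sigma_k^2(H(\mu_k)+r_k)$. By (9), $V_k\ge0$. Since $\sigma_{k+1}\le\sigma_k$ and $H(\mu_{k+1})+r_{k+1}\ge0$,

$$V_{k+1}\le V_k-L^2\gamma_kW_k^2+L\gamma_k^2E|G_k|^2+(\tau_{k+1}+L\sigma_k^2)(r_{k+1}-r_k).$$

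The last term is at most $C\sigma_k^2/t_k$, because $r_{k+1}-r_k\le C_1\gamma_k/t_k$. Summation gives

$$\sum_{k=2}^N\gamma_kW_k^2\le C+C\sum_{k\le N}\big(\gamma_k^2E|G_k|^2+\sigma_k^2/t_k\big). \tag{10}$$

*Step 2: $W_k$ controls a Dirichlet integral.* Write $\nu_k=p\,dx$ and $\tau=\tau_k$. For $\zeta\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, let $\nu^s$ be the image of $\nu_k$ under $x\mapsto x+s\zeta(x)$. Rademacher's theorem, dominated convergence and a change of variables give

$$F_k(\nu^s)=F_k(\nu_k)+s\int\big(\langle\nabla f,\zeta\rangle-\tau\operatorname{div}\zeta\big)\,d\nu_k+o(s).$$

Also $W(\nu^s,\mu_k)\le W_k+|s|\,\|\zeta\|_{L^2(\nu_k)}$. By minimality, the integral above has absolute value at most $2LW_k\|\zeta\|_{L^2(\nu_k)}$. Hence there is a vector field $Y$ such that, in the sense of distributions,

$$\tau\nabla p+p\nabla f=pY,\qquad\|Y\|_{L^2(\nu_k)}\le2LW_k .$$

It follows that $q=pe^{f/\tau}$ belongs to $W^{1,1}_{\rm loc}$ and $\tau\nabla q=qY$. For $\delta>0$ we have $|\nabla\sqrt{q+\delta}|\le\sqrt q\,|Y|/(2\tau)$. Letting $\delta\downarrow0$, we see that $\varphi=\sqrt q$ belongs to $W^{1,2}_{\rm loc}$ and satisfies

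$$\int\varphi^2e^{-f/\tau}dx=1,\qquad\int|\nabla\varphi|^2e^{-f/\tau}dx\le L^2W_k^2/\tau^2 .$$

*Step 3: conclusion.* For large $k$, Proposition 2.4 applies to this $\varphi$ and gives

$$\nu_k(K_\eta)\le CW_k^2/\tau_k+e^{-c_0/\sqrt{\tau_k}}.$$

The optimal coupling and Chebyshev's inequality give $\mu_k(K)\le\nu_k(K_\eta)+W_k^2/\eta^2$. Multiplying by $\sigma_k^2=2\gamma_k\tau_k$, we find

$$\sigma_k^2\mu_k(K)\le C\gamma_kW_k^2+\sigma_k^2e^{-c_0/\sqrt{\tau_k}}.$$

Now (8) follows from (10), the finitely many initial terms being absorbed in the constant. ■

The global assumptions on $f$ can be removed from the almost sure statement.

**Theorem 3.2** (Second order necessary condition at the limit). *Assume (S) and one of the following.*

(i) *$f$ is locally weakly convex and $\gamma_k=o(\sigma_k)$.*

(ii) *$f$ is $C^{1,1}$ and $G_k=\nabla f(x_k)$.*

*Then, almost surely on the event that $(x_k)$ is bounded, it has a cluster point in $\Sigma(f)$. In particular, almost surely, if $(x_k)$ converges then its limit is second order stationary.*

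*Proof.* Suppose that $(x_k)$ is bounded and has no cluster point in the closed set $\Sigma(f)$. Then there are integers $R,j$ such that $|x_k|\le R$ for all $k$, and $x_k$ eventually stays in

$$K=\{x:\ |x|\le R,\ \operatorname{dist}(x,\Sigma(f))\ge1/j\}.$$

It suffices to show that this event has probability zero for fixed $R,j$.

Let $\tilde f=\chi f$, where $\chi\ge0$ is smooth, compactly supported, and equal to $1$ on $B(0,R+1)$. The function $\tilde f$ is bounded and Lipschitz. It is weakly convex, because its distributional Hessian is $\chi D^2f$ plus a bounded term. Moreover $K\cap\Sigma(\tilde f)=\emptyset$.

Define $(\tilde x_k)$ by (2), with the same $\xi_k$. Start from $x_1$ if $|x_1|\le R$ and from $0$ otherwise. Use $\tilde G_k=G_k$ as long as $|x_1|,\dots,|x_k|\le R$, and afterwards use a Borel selection of $\partial\tilde f$ evaluated at $\tilde x_k$. Theorem 3.1 applies to this sequence, which coincides with $(x_k)$ on the event in question.

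Put $S_N=\sum_{k\le N}\sigma_k^2$. We claim that $\sum_{k\le N}\gamma_k^2E|\tilde G_k|^2=o(S_N)$. In case (i) this is immediate. In case (ii), let $\Lambda$ be a Lipschitz constant of $\nabla\tilde f$. Then

$$E\tilde f(\tilde x_{k+1})\le E\tilde f(\tilde x_k)-\gamma_k\big(1-\tfrac12\Lambda\gamma_k\big)E|\tilde G_k|^2+\tfrac12n\Lambda\sigma_k^2 .$$

Hence $\sum_{k\le N}\gamma_kE|\tilde G_k|^2\le C(1+S_N)$, and the claim follows from $\gamma_k\to0$.

The right side of (8) is therefore $o(S_N)$, so $\liminf_kP(\tilde x_k\in K)=0$. By Fatou's lemma, the probability that $\tilde x_k$ eventually stays in $K$ is zero. ■

For example, the schedule $\gamma_k=k^{-\alpha}$, $\sigma_k=k^{-1/2}$ with $1/2<\alpha<1$ satisfies (S) and $\gamma_k=o(\sigma_k)$.

## 4. Noise of finite total variance

The counterexample has two ingredients. The first is a stable linear system whose symmetric coefficient matrices all have the same negative direction. The second is a gradient trajectory of infinite length that converges to a point. Motion along this trajectory will supply the time variable of the linear system.

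**Lemma 4.1.** *There are $\kappa>0$ and smooth $1$-periodic functions $b_1,b_2$ such that the propagator $U(\cdot,\cdot)$ of*

$$z'=-A(\theta)z,\qquad A(\theta)=\begin{pmatrix}-2\kappa&b_1(\theta)\\b_1(\theta)&b_2(\theta)\end{pmatrix},$$

*satisfies $\|U(1,0)\|\le1/2$.*

*Proof.* Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $D_a=\operatorname{diag}(1,a)$. The upper left entry of $e^JD_ae^{-J}$ is $\cosh^21-a\sinh^21$, which vanishes for $a=\coth^21$. For this $a$ and small $\lambda>0$,

$$\|D_\lambda\,e^JD_ae^{-J}D_\lambda\|\le1/4 .$$

When $\kappa=0$, each of the five factors is the propagator over a fifth of the period: take one of $b_1,b_2$ to be zero there and the other to be a smooth bump with the appropriate integral. The assertion for small $\kappa>0$ follows by continuity. ■

Fix a large number $\theta_*$ and put

$$v(\theta)=\frac1{\sqrt\theta\,\log\theta},\qquad\ell(\theta)=\int_\theta^\infty v^2=\frac1{\log\theta}.$$

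The function $v$ decreases, $v(\theta+1)/v(\theta)\to1$, and the derivatives of $v$ are $O(v)$.

**Lemma 4.2.** *There are a smooth curve $c:[\theta_*,\infty)\to\mathbb R^5$ tending to $0$, a number $\delta_0\in(0,1/4)$ and a function $\phi\in C^{1,1}(\mathbb R^5)$ with the following properties.*

(a) *$|c|\ge v$, $|c'|\ge v$ and $|c'|+|c''|+|c'''|\le Cv$.*

(b) *Every $y$ in the tube $\mathcal T=\bigcup_{\theta>\theta_*+1}B(c(\theta),\delta_0v(\theta))$ has a unique nearest point $c(\vartheta(y))$ on the curve. The functions $\vartheta$ and $w(y)=y-c(\vartheta(y))$ are smooth, and*

$$w\perp c',\qquad\nabla\tfrac12|w|^2=w,\qquad\nabla\vartheta=\frac{c'}{|c'|^2-\langle w,c''\rangle}, \tag{11}$$

*where $c',c''$ are evaluated at $\vartheta(y)$. On the ball about $c(\theta)$,*

$$|\vartheta(y)-\theta|\le\frac{C|y-c(\theta)|}{v(\theta)},\quad|\nabla\vartheta|\le\frac C{v(\theta)},\quad|D^2\vartheta|\le\frac C{v(\theta)^2},\quad|Dw|\le C .$$

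(c) *On $\mathcal T$ one has $\phi=h(\vartheta)+\frac12|w|^2$, where $h(\theta)=\int_\theta^\infty|c'|^2$.*

*Proof.* By Assouad [2, Section 4], there is a map $\Psi:[0,1]\to\mathbb R^3$ with $\Psi(0)=0$ and

$$C^{-1}|a-b|^{1/2}\le|\Psi(a)-\Psi(b)|\le C|a-b|^{1/2}.$$

Let $\hat c$ be a mollification of $\Psi\circ\ell$ at a small fixed scale $r$. Then $|\hat c-\Psi\circ\ell|\le C\sqrt r\,v$, and the first three derivatives of $\hat c$ are $O(v)$. Define

$$c(\theta)=\big(\hat c(\theta),\,v(\theta)\cos\theta,\,v(\theta)\sin\theta\big).$$

This curve tends to $0$ and satisfies (a).

Let $\theta<\theta'$. If $\theta'-\theta\ge1$, then $\ell(\theta)-\ell(\theta')\ge v(\theta)^2/4$. For small $r$ the mollification error can therefore be absorbed, and

$$|c(\theta')-c(\theta)|^2\ge C^{-1}\big(\ell(\theta)-\ell(\theta')\big)\qquad(\theta'-\theta\ge1). \tag{12}$$

If $\theta'-\theta\le1$, the last two coordinates give $|c(\theta')-c(\theta)|\ge v(\theta)\sin(\theta'-\theta)$. In both cases

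$$|c(\theta')-c(\theta)|\ge C^{-1}v(\theta)\min\{\theta'-\theta,1\}. \tag{13}$$

We prove (b) on the balls of doubled radius. Let $|y-c(\theta)|<2\delta_0v(\theta)$, with $\delta_0$ small. By (13), every parameter $s$ with $|y-c(s)|\le|y-c(\theta)|$ satisfies

$$|s-\theta|\le C|y-c(\theta)|/v(\theta)\le2C\delta_0 .$$

On this interval, the second derivative of $s\mapsto\frac12|y-c(s)|^2$ is at least $v(\theta)^2/2$. So the nearest point exists and is unique. The implicit function theorem, applied to $\langle y-c(s),c'(s)\rangle=0$, gives (11). The remaining bounds follow by differentiation and (a).

Consequently $\phi_0=h(\vartheta)+\frac12|w|^2$ satisfies, on the doubled ball about $c(\theta)$,

$$|\phi_0-h(\theta)|\le Cv(\theta)^2,\qquad|\nabla\phi_0|\le Cv(\theta),\qquad|D^2\phi_0|\le C .$$

We claim that for all $y,y'\in\mathcal T$,

$$\begin{aligned}|\phi_0(y')-\phi_0(y)-\langle\nabla\phi_0(y),y'-y\rangle|&\le C|y'-y|^2,\\|\nabla\phi_0(y')-\nabla\phi_0(y)|&\le C|y'-y|.\end{aligned} \tag{14}$$

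Let the two points lie in the balls about $c(\theta)$ and $c(\theta')$, where $\theta\le\theta'$. If $|y-y'|<\delta_0v(\theta)$, both lie in one doubled ball and Taylor's formula applies. Otherwise $v(\theta)$, $v(\theta')$ and $|c(\theta)-c(\theta')|$ are all at most $C|y-y'|$. Both gradients are then $O(|y-y'|)$, and by (12),

$$|\phi_0(y)-\phi_0(y')|\le C\big(\ell(\theta)-\ell(\theta')\big)+Cv(\theta)^2\le C|y-y'|^2 .$$

This proves (14). These inequalities are the hypotheses of Whitney's $C^{1,1}$ extension theorem [22, Chapter VI], which extends $\phi_0$ from $\mathcal T$ to the required function $\phi$. ■

The next theorem concerns the recursion

$$x_{k+1}=x_k-\gamma_k\nabla f(x_k)+e_k, \tag{15}$$

where $e_k$ is $\mathcal F_{k+1}$-measurable and, for deterministic numbers $s_k\ge0$,

$$E\big[e^{\langle a,e_k\rangle}\mid\mathcal F_k\big]\le e^{s_k^2|a|^2/2}\quad\forall\,a .$$

This covers zero noise, Gaussian noise and bounded martingale differences.

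**Theorem 4.3** (An attracting strict saddle). *There are a compactly supported $f\in C^{1,1}(\mathbb R^7)$, a unit vector $u$ and numbers $\kappa,\gamma_*>0$ such that the following hold.*

(i) *$\nabla f(0)=0$, and $\langle Mu,u\rangle\le-\kappa$ whenever $M\in\partial_C^2f(x)$ and $|x|<1$.*

(ii) *Suppose in (15) that $t_k\to\infty$, that $\gamma_k\le\gamma_*$ for large $k$, and that*

$$s_k^2=O\Big(\frac{\gamma_k}{t_k\log^4t_k}\Big)\quad\text{as }k\to\infty. \tag{16}$$

*Then for all large $m$ there are open balls $\mathcal B_m$ and numbers $p_m\to1$ such that*

$$P(x_k\to0\mid\mathcal F_m)\ge p_m\quad\text{on the event }\{x_m\in\mathcal B_m\}.$$

*Proof. Step 1: the function.* Write $x=(y,z)\in\mathbb R^5\times\mathbb R^2$. Choose $\psi_1,\psi_2\in C_c^\infty(\mathbb R)$, both equal to the identity near $0$, with

$$\|b_1\|_\infty\|\psi_1''\|_\infty\|\psi_2\|_\infty\le\kappa .$$

Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows. The function $\chi_1$ vanishes below $\theta_*+2$ and equals $1$ above $\theta_*+3$. The function $\chi_2$ equals $1$ near $0$ and vanishes above $\delta_0^2/4$. For $y\in\mathcal T$, with $v=v(\vartheta(y))$, put

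$$\mathcal R(y,z)=\chi_1(\vartheta)\,\chi_2\Big(\frac{|w|^2}{v^2}\Big)\,v^2\Big[b_1(\vartheta)\,\psi_1\Big(\frac{z_1}v\Big)\psi_2\Big(\frac{z_2}v\Big)+\frac{b_2(\vartheta)}2\,\psi_2\Big(\frac{z_2}v\Big)^2\Big],$$

and put $\mathcal R=0$ for $y\notin\mathcal T$.

The cutoff in $y$ is supported in a subset of $\mathcal T$ that is closed in $\mathbb R^5\setminus\{0\}$. So $\mathcal R$ is smooth for $y\ne0$. By Lemma 4.2, each of the first two differentiations costs a factor $O(1/v)$. Since $v\le2|y|$ on the support,

$$|\mathcal R|\le C|y|^2,\qquad|\nabla\mathcal R|\le C|y|,\qquad|D^2\mathcal R|\le C .$$

Thus $\mathcal R\in C^{1,1}(\mathbb R^7)$. Let $f$ be the function $\phi(y)-\kappa z_1^2+\mathcal R(y,z)$, multiplied by a smooth compactly supported cutoff equal to $1$ on $B(0,1)$.

In that ball $\partial^2f/\partial z_1^2\le-2\kappa+\kappa$. At the points $\Gamma(\theta):=(c(\theta),0)$ we have $|\nabla f|=O(v(\theta))$, so $\nabla f(0)=0$. This proves (i), with $u$ the direction of $z_1$.

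*Step 2: the gradient flow.* Let $\Phi_s$ be the flow of $-\nabla f$. By Lemma 4.1 and periodicity, there is $T\ge3$ such that $\|U(\theta+T,\theta)\|\le1/8$ for all $\theta$. We claim that there is $\delta>0$ with the following property. If $\theta$ is large and $|x-\Gamma(\theta)|<\delta v(\theta)$, then

$$|\Phi_T(x)-\Gamma(\theta')|\le\tfrac12\delta v(\theta')\quad\text{for some }\theta'\text{ with }|\theta'-\theta-T|\le1. \tag{17}$$

When $\vartheta$ is large and $|w|/v$, $|z|/v$ are small, the cutoffs are inactive and

$$f=h(\vartheta)+\tfrac12|w|^2+\tfrac12\langle A(\vartheta)z,z\rangle .$$

By (11), the flow in this region satisfies

$$\frac d{ds}|w|^2=-2|w|^2,\qquad\frac{dz}{ds}=-A(\vartheta)z,\qquad\frac{d\vartheta}{ds}=\frac{|c'|^2\big(|c'|^2-\frac12\langle A'z,z\rangle\big)}{\big(|c'|^2-\langle w,c''\rangle\big)^2}.$$

Initially $|w|,|z|<\delta v(\theta)$ and $\vartheta=\theta+O(\delta)$. While the trajectory stays in the region and $s\le T$, we have $|w(s)|\le e^{-s}\delta v(\theta)$ and $|z(s)|\le C\delta v(\theta)$. Hence $d\vartheta/ds=1+O(\delta)$ and $\vartheta(s)=\theta+s+O(\delta)$. For small $\delta$, these bounds keep the trajectory in the region up to time $T$.

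Since $A(\vartheta(s))=A(\theta+s)+O(\delta)$, Gronwall's inequality gives

$$z(T)=U(\theta+T,\theta)z(0)+O(\delta)|z(0)| .$$

Thus $|w(T)|+|z(T)|\le\frac38\delta v(\theta)$ for small $\delta$. This gives (17) with $\theta'=\vartheta(T)$, because $v(\theta')/v(\theta)\to1$.

*Step 3: the iteration.* Let $\mathcal B_m=B(\Gamma(t_m),\delta v(t_m))$. Put $k_0=m$, and let $k_{j+1}$ be the first index $k$ with $t_k\ge t_{k_j}+T$. Define

$$Z_j=\max_{k_j\le k<k_{j+1}}\Big|\sum_{i=k_j}^ke_i\Big| .$$

Suppose that $|x_{k_j}-\Gamma(\theta_j)|<\delta v(\theta_j)$ for some large $\theta_j$. As $\nabla f$ is Lipschitz, $|\nabla f(\Phi_s(x_{k_j}))|\le Cv(\theta_j)$ for $0\le s\le T+1$. The error of the $k$th Euler step along this trajectory is therefore at most $C\gamma_k^2v(\theta_j)$. For $\gamma_*\le1$, the discrete Gronwall inequality gives

$$|x_k-\Phi_{t_k-t_{k_j}}(x_{k_j})|\le C\big(\gamma_*v(\theta_j)+Z_j\big),\qquad k_j\le k\le k_{j+1}. \tag{18}$$

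The length of the block differs from $T$ by at most $\gamma_*$, so the same bound holds for $|x_{k_{j+1}}-\Phi_T(x_{k_j})|$.

By (17), we can now fix $\gamma_*$ and $\delta_1>0$, depending only on $f$, $T$ and $\delta$, such that $Z_j\le\delta_1v(\theta_j)$ implies

$$|x_{k_{j+1}}-\Gamma(\theta_{j+1})|<\delta v(\theta_{j+1})\quad\text{for some }\theta_{j+1}\text{ with }|\theta_{j+1}-\theta_j-T|\le1 .$$

Start with $\theta_0=t_m$. The parameters obtained in this way satisfy $t_m+j\le\theta_j\le2t_{k_j}$. Hence the induction continues forever if $x_m\in\mathcal B_m$ and

$$Z_j\le\delta_1v(2t_{k_j})\quad\forall\,j\ge0. \tag{19}$$

In that case (18) shows that $x_k\to0$.

By (16), the sum of the $s_k^2$ over the $j$th block is at most $C/(t_{k_j}\log^4t_{k_j})$. Apply the maximal inequality for exponential supermartingales to each of the seven coordinates. For some $c_1>0$ it gives

$$P\big(Z_j>\delta_1v(2t_{k_j})\mid\mathcal F_m\big)\le14\exp(-c_1\log^2t_{k_j}).$$

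Since $t_{k_j}\ge t_m+j$, the sum of these bounds over $j$ tends to $0$ as $m\to\infty$. So (19) holds with conditional probability tending to $1$. ■

For gradient descent with a constant step $\gamma\le\gamma_*$, the theorem gives an open set of initial points from which the iterates converge to the saddle. Combining it with Theorem 3.2 locates the threshold.

**Corollary 4.4** (Exact threshold for power schedules). *Let $n\ge7$, $\gamma_k=\gamma k^{-\alpha}$ and $\sigma_k=\sigma k^{-\beta}$, where $\gamma,\sigma>0$, $0<\alpha\le1$ and $\beta>\alpha/2$. The following are equivalent.*

(a) *$\beta\le1/2$.*

(b) *For every $f\in C^{1,1}(\mathbb R^n)$, with $G_k=\nabla f(x_k)$, the probability that (2) converges to a point violating (1) is zero.*

*If $\alpha>1/2$, they are also equivalent to:*

(c) *For every locally weakly convex $f$ and all $G_k$ satisfying (7), the probability that (2) converges to a point outside $\Sigma(f)$ is zero.*

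*Proof.* If $\beta\le1/2$, then (S) holds, and (b) follows from Theorem 3.2(ii) and Proposition 2.2. If also $\alpha>1/2$, then $\gamma_k=o(\sigma_k)$ and (c) follows from Theorem 3.2(i).

Let $\beta>1/2$ and $n=7$. Take the function of Theorem 4.3 and $e_k=\sigma_k\xi_k$. Since $\sigma_k^2t_k/\gamma_k=O(k^{1-2\beta}\log k)$, condition (16) holds. Whatever the initial point, $x_m$ has an everywhere positive density for $m\ge2$. So $x_k\to0$ with positive probability. The origin violates (1), and by Proposition 2.2 it is not in $\Sigma(f)$. Thus (b) and (c) fail.

For $n>7$, let $f$ be independent of the additional coordinates. These coordinates converge almost surely, because $\sum\sigma_k^2<\infty$. ■

**Remark 4.5.** The case $\beta=\alpha$ is stochastic gradient descent with Gaussian gradient errors. In dimension $n\ge7$ it guarantees (1) for all $C^{1,1}$ functions exactly when $\alpha\le1/2$, that is, exactly when the Robbins–Monro condition $\sum\gamma_k^2<\infty$ fails. The results of [4, 9] use square summable steps and noise proportional to the step. Theorem 4.3 shows that in this regime their structural assumptions cannot be replaced by the mere failure of (1).

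**Remark 4.6.** The positive results use isotropic Gaussian noise. We do not know whether (1) is guaranteed for stochastic gradient descent with $\alpha\le1/2$ and arbitrary nondegenerate gradient errors. For general schedules a logarithmic gap remains between (S) and (16). The dimension $7$ is not claimed to be minimal.

## 5. Constrained and minimax problems

Consider the problem

$$\text{(P)}\qquad\min f_0(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,p,\qquad h_j(x)=0,\ j=1,\dots,q,$$

with $C^{1,1}$ data on $\mathbb R^n$. For $\rho>0$, the penalty function

$$f=f_0+\rho\max\{0,g_1,\dots,g_p,|h_1|,\dots,|h_q|\}$$

is locally weakly convex.

**Corollary 5.1.** *Apply (2) to this $f$, assuming (7), (S) and $\gamma_k=o(\sigma_k)$. Almost surely the following holds. If $x_k$ converges to a feasible point $\bar x$ at which the gradients of the equality and active inequality constraints are linearly independent, then there are Karush–Kuhn–Tucker multipliers $(\lambda,\mu)$ and a matrix*

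$$M\in\partial_C^2\Big(f_0+\sum_i\lambda_ig_i+\sum_j\mu_jh_j\Big)(\bar x)$$

*that is positive semidefinite on the subspace orthogonal to those gradients.*

*Proof.* By Theorem 3.2, $\bar x\in\Sigma(f)$. Near $\bar x$, the function $f$ is the maximum of $f_0$, the functions $f_0+\rho g_i$ with $i$ active, and the functions $f_0\pm\rho h_j$. For this family, $N(y)$ is the subspace orthogonal to the corresponding constraint gradients at $y$. It has constant dimension by linear independence. A convex combination of the family is a Lagrangian with $\lambda_i\ge0$ and with $\lambda_i=0$ for inactive $i$. Proposition 2.2 completes the proof. ■

If all active inequality constraints have positive multipliers, this subspace is the cone $T(C(\lambda),\bar x)$ of [10]. The limit then satisfies the necessary condition of [10, Corollary 5.6], with one matrix for all directions.

**Corollary 5.2.** *Apply (2) to a finite maximum $f=\max_lf_l$ of $C^{1,1}$ functions, assuming (7), (S) and $\gamma_k=o(\sigma_k)$. Almost surely the following holds. If $x_k\to\bar x$ and the active gradients at $\bar x$ are affinely independent, then some convex combination $\mathcal L$ of the active functions has $\nabla\mathcal L(\bar x)=0$, and some $M\in\partial_C^2\mathcal L(\bar x)$ is positive semidefinite on the subspace orthogonal to the active gradients.*

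*Proof.* The inactive functions can be discarded near $\bar x$. Affine independence makes the dimension of $N(y)$ constant, and $N(\bar x)$ contains the stated subspace. Apply Theorem 3.2 and Proposition 2.2. ■
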